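# Deciding Equivalence of Terminating Treeless Programs on Lists of Natural Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fold/unfold transformations can remove lists and trees from constrained Horn clauses, but the termination theorem of De Angelis et al. excludes goals with sharing cycles. An equation between two programs typically produces such a goal. We prove that equations between linear compositions of terminating, first-order, treeless functions on natural numbers and lists of natural numbers are decidable. The result extends to trees when no call receives two subtrees of the same argument. It also admits copyable integers that are only compared, and copyable integers that are only added and multiplied. A false equation has a counterexample with a computably bounded number of cells, so neither induction nor lemmas are needed. The main step extends the Harju–Karhumäki theorem to multitape automata whose weights are rational functions of stored data. The problem becomes undecidable for non-linear equations, conditional equations, and inequalities.

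**Keywords:** Program verification, constrained Horn clauses, inductively defined data types, deforestation, multitape automata.

## 1 Introduction

Properties of functional programs can be verified by translating them into constrained Horn clauses (CHCs). When the clauses contain lists or trees, a solver needs some substitute for structural induction. De Angelis, Fioravanti, Pettorossi and Proietti (2018) proposed to remove the data structures by fold/unfold transformations. Their Algorithm ℰ terminates if the clauses descend along disjoint *slices* of their arguments and the goals have distinct variables as the arguments of each atom and no *sharing cycles*.

The condition on cycles leaves out a basic kind of property, namely that two programs return the same data structure. The two computations are connected once through their input and again through the comparison of their outputs. They may also consume their inputs in different orders, so that unfolding them together leaves one arbitrarily far behind the other. The authors name the discovery of lemmas as a direction for future work. Later methods introduce auxiliary predicates or abstractions (De Angelis et al. 2022; Katsura et al. 2025), but are not guaranteed to settle a given equation.

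We show that these cycles do not prevent a decision when each side of the equation can be deforested by itself. Our contributions are as follows.

1. We give an algorithm that decides equations between linear terms over terminating *sliced treeless* programs (Sections 3 and 4). On natural numbers and lists of natural numbers, this class contains every terminating program in the treeless form of Wadler (1990).
2. We bound the shortest nonzero input of a multitape automaton whose weights are rational functions, regular at the origin, of the data in its registers (Section 5). The bound is independent of the weights. This is the principal new step, and it accounts for the arithmetic.
3. We extend the bound to order comparisons on a separate type of keys (Section 6).
4. We show that several relaxations are undecidable (Section 7).

The class has three types of numbers. Each supports two of the three activities of copying, testing and arithmetic. A type with all three makes the problem undecidable.

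| Type | Copying | Testing | Arithmetic |
|---|---|---|---|
| `nat` | no | pattern matching | treeless functions, such as addition, truncated subtraction, min, max |
| `int` | yes | no | polynomials |
| `key` | yes | ≤, =, < | no |

## 2 A List Processing Example

Let natural numbers be built from `Z` and `S`, and consider the following program on lists of natural numbers.

```
append([], ys)       = ys
append(x::xs, ys)    = x :: append(xs, ys)

sum([])              = Z
sum(x::xs)           = add(x, xs)
add(Z, xs)           = sum(xs)
add(S x, xs)         = S(add(x, xs))

net(m, [])           = m
net(m, x::xs)        = cancel(m, x, xs)
cancel(S m, S x, xs) = S(S(cancel(m, x, xs)))
cancel(S m, Z, xs)   = net(S m, xs)
cancel(Z, x, xs)     = net(x, xs)
```

The function `net` cancels an outstanding amount against the next element, counts the cancelled units, and carries on whichever remainder is left. We want to verify that

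`net(Z, append(xs, ys)) = sum(append(ys, xs))`.

The translation into CHCs gives the goal

*false ← append(Xs,Ys,U), net(z,U,M), append(Ys,Xs,V), sum(V,N), diff(M,N)*

where *diff* expresses disequality. The two *append* atoms share both *Xs* and *Ys*, and so they form a sharing cycle.

There are two difficulties. First, one side starts with `xs` and the other with `ys`. Over a finite alphabet, this is handled by the theorem of Harju and Karhumäki (1991) on multitape automata. Second, `net` may keep a partly consumed element while it passes any number of later elements, and may then replace it by one of them. Writing the numbers in unary on a tape therefore does not turn `net` into a one-way automaton.

We will replace the number at position p by a formal variable z_p, so that removing an `S` becomes multiplication by z_p. We then show that a counterexample of length N remains detectable when these variables are merged into O(log² N) of them. With so few variables the automaton has fewer than N configurations, if N is large, and there must be a shorter counterexample.

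## 3 Preliminaries

The types `key` and `int` range over the integers. The type `nat` has constructors `Z` and `S`. There are also finitely many inhabited, possibly recursive *structure types*, whose constructors may have fields of any type. Booleans, lists and trees are structure types. The *data types* are `nat` and the structure types.

A *scalar* is a polynomial expression in `int` variables with integer numerals. A *data term* is a data variable, a constructor application, or a call to a function with a data result. An *integer term* has the form s₀ + s₁·t₁ + … + s_m·t_m, where the s_j are scalars and the t_j are calls to functions with result `int`. In all applications and calls, `key` arguments are variables, `int` arguments are scalars, and the remaining arguments are data terms.

A program is a finite set of well-typed rules

f(p₁, …, p_m) = e  if γ.

Each pattern p_i is a variable or a constructor applied to variables. No variable occurs twice on the left, and all variables of the rule occur there. The term e is a data term or an integer term. The guard γ is a Boolean combination of comparisons between `key` variables. Exactly one rule applies to each tuple of argument values. The program *terminates* if every call on values terminates under call-by-value.

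**Definition 1 (Linearity).** In a rule, each `nat` variable is a *resource*, and the structure variables of one pattern together form a single resource. In an equation, each data variable is a resource. A term is *linear* if:

- (L1) distinct arguments of a call share no resource;
- (L2) a `nat` argument of a constructor shares no resource with the other arguments of that constructor.

Different summands may share resources. So may different structure arguments of a constructor, and so may the two sides of an equation.

**Definition 2 (Sliced Treeless Program).** A program is *sliced treeless* if every right-hand side is linear, and every argument of a call in it is a variable or one of the patterns of the rule.

Grouping the structure variables of a pattern is the functional counterpart of the slices of De Angelis et al. It imposes nothing on `nat` and on lists of numbers, whose patterns have at most one structure variable. A program on these types in Wadler's treeless form becomes sliced treeless when each case expression is named by a new function.

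The following valid equations belong to the class, as does the one in Section 2.

- `leftdrop(m, leftdrop(n, t)) = leftdrop(plus(m, n), t)`, where `leftdrop` descends a given number of left branches of a tree.
- `horner(x, padd(p, q)) = horner(x, p) + horner(x, q)`, for evaluation and addition of lists of `int` coefficients.
- `minus(minus(inc xs, inc ys), inc zs) = minus(inc xs, union(inc ys, inc zs))`, on lists of keys. Here `minus` and `union` are the usual merging functions, and `inc` keeps the elements that exceed all earlier ones. Thus `inc` expresses the precondition of strict sortedness.

Our main result is the following.

**Theorem 1 (Decidability).** *Let P be a terminating sliced treeless program. Let e and e′ be linear terms over P, either both integer terms or both data terms of one type. It is decidable in elementary time whether e = e′ holds for all values of the variables. If it does not, there is a counterexample whose number of structure constructors is bounded by an elementary function of the size of P, e and e′.*

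## 4 Bounding Inductively Defined Data Structures

The decision algorithm has four steps, which we describe in turn.

---

**The Decision Algorithm 𝒟.**

*Input*: P, e and e′ as in Theorem 1.

*Output*: whether e = e′ is valid.

1. *Observe.* Construct a linear integer term t such that e = e′ is valid iff t = 0 is valid.
2. *Compile.* Construct an automaton 𝒜 for the generating function of t.
3. *Bound.* Compute N such that, if 𝒜 is nonzero, it is nonzero on an input of length at most N.
4. *Check.* Answer "valid" iff 𝒜 is zero on all inputs of length at most N.

---

For integer terms, *Observe* returns e − e′. For data terms it introduces new structure types of paths and, for each data type, a function `obs` with these rules:

```
obs(Root_c,      c(x1,…,xm)) = 1
obs(Int_c,j,     c(x1,…,xm)) = xj              (xj of type int)
obs(Key_c,j(a),  c(x1,…,xm)) = 1  if a = xj    (xj of type key)
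obs(Down_c,j(π), c(x1,…,xm)) = obs(π, xj)      (xj of a data type)
```

In all other cases the result is 0. These rules are sliced treeless and terminating. Two values are equal iff all their observations agree. Hence we may take t = obs(π, e) − obs(π, e′), with π a new variable.

Next we replace input trees by words. For each structure type fix a *base value*, in which all `nat` and `int` fields are zero and all `key` fields equal an additional parameter a₀. A *spine* is either a base value, or a constructor application whose structure arguments are base values except for at most one, which is a spine.

**Lemma 1 (Spines).** *If a linear integer term over a terminating sliced treeless program is nonzero for some values of its variables, then it is nonzero for values in which all structure variables are spines.*

The shape of a spine is coded as a word. A base value is coded by a stop letter. Any other cell is coded by a letter giving its constructor and the argument, if any, in which the spine continues, followed by one letter for each numeric field. Each structure variable of t has its own tape. One further tape has a letter for a₀ and for each numeric variable of t. The letters do not record the numbers themselves.

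**Definition 3 (Automaton).** An *automaton* has k tapes over a finite alphabet, n states, and at most r registers in each state, where k, r ≥ 1. Registers hold input positions. There is one initial state, which has no registers, and a set of final states. Each of the finitely many transitions reads one letter from one tape, and has:

- a *guard*, which is a set of inequalities x ≤ y among the registers and the position being read;
- a *weight*, which is a rational function over ℚ of variables attached to the registers and the position being read, with a denominator that is nonzero at the origin;
- an *update*, which fills each register of the next state with an old register or the position being read.

An input u is a tuple of k words, and its length is their total length. Each position p has its own variable z_p. A *run* ρ is a sequence of transitions from the initial state to a final state that reads exactly u, with guards disregarded. Its weight w(ρ) is the product of the weights of its transitions. Its guards form a directed graph G_ρ on the positions, with an edge x → y for each requirement x ≤ y.

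A *weak order* is a linear order with ties allowed. For a weak order ω on the positions, define

F(u, ω) = Σ_ρ w(ρ) · [ω satisfies G_ρ],

where the bracket is 1 or 0. This is a rational function, and also a formal power series. The automaton is *nonzero on u* if F(u, ω) ≠ 0 for some ω. If all guards are empty we write F(u).

**Lemma 2 (Compilation).** *From a linear integer term t over a terminating sliced treeless program one can compute, in elementary time, an automaton that is zero on ill-formed inputs and otherwise satisfies*

F(u, ω) = Σ_m t(u, ω, m) · Π_p z_p^(m_p).

*Here m ranges over all assignments of natural numbers to the `nat` positions, and the product is over those positions. The coefficient t(u, ω, m) is the value of t when the shapes are u, the keys are ordered by ω, the naturals are m, and each `int` position q holds z_q.*

The coefficients are polynomials in variables different from those of the `nat` positions. A nonzero polynomial is nonzero at some integer point. So Lemmas 1 and 2 show that t = 0 is valid iff the automaton is zero on every input.

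For a fixed u there are finitely many weak orders and runs. Thus *Check* consists of finitely many zero tests on explicit rational functions. It remains to justify *Bound*.

## 5 Correctness of the Bound

In this section the automata have no guards. We use the following result.

**Theorem 2 (Harju and Karhumäki 1991).** *Consider a multitape automaton with m states, no registers, and weights in a field, in which each transition reads one letter. If it is nonzero, it is nonzero on an input of length less than m.*

The theorem is usually stated for multiplicities (see also Worrell 2013), but its proof works over any field. The monoid algebra of a product of free monoids embeds in a division ring. The weighted sum of the inputs of length l is αM^lη, where M is the m × m transition matrix over that algebra. Every αM^l is a left linear combination of α, αM, …, αM^(m−1).

If every position is given one of d variables, an automaton with registers becomes an ordinary automaton with at most n(d+1)^r states. Taking d = N on an input of length N gives no information. The next lemma shows that far fewer variables suffice.

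**Lemma 3 (Few Variables).** *Suppose that F(u) ≠ 0 and that u has length N ≥ 1. Put*

τ = log₂(n · 2^r · (N+1)^(k+r))  and  d = ⌊k(1 + τ⌈log₂ N⌉)⌋.

*There is a colouring χ of the positions with at most d colours such that F(u) remains nonzero when each z_p is replaced by z_χ(p).*

The proof is in the Appendix. It merges the variables of adjacent intervals for as long as the function stays nonzero. If s pairs cannot be merged, a certain matrix has rank 2^s. That matrix factors through the polynomially many configurations of the automaton, so s ≤ τ.

**Theorem 3 (Short Inputs).** *A nonzero automaton without guards is nonzero on an input of length at most n · (k + r + log₂ n)^O(r). The implied constant is absolute.*

In particular, neither the alphabet nor the degrees and coefficients of the weights affect the bound.

## 6 Adding Order Constraints

Keys cannot be merged as in Lemma 3. For example, a run may require all keys of a list to increase strictly. We remove the guards in a different way, by applying linear functionals to the map ω ↦ F(u, ω).

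Each functional is described by links between input positions. It vanishes on a run unless, at every moment, the links between read and unread positions have boundedly many targets. This lets us write the links as annotations over a finite alphabet, independently of the order in which a run reads the tapes.

**Theorem 4 (Removal of Guards).** *There is an elementary function g with the following property. From an automaton 𝒜 with k tapes, n states and r registers one can compute an automaton ℬ without guards, with k tapes, at most n·g(k,r) states and r registers. Its inputs are the inputs of 𝒜 with a finite annotation on each letter. For every u, 𝒜 is nonzero on u iff ℬ is nonzero on some annotation of u.*

Applying Theorem 3 to ℬ gives the number N required by *Bound*. It is elementary in the size of the problem, and so is the cost of *Check*. A nonzero input of length at most N describes a counterexample with at most N cells outside the fixed base values. This proves Theorem 1.

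## 7 Limits of the Method

**Proposition 1 (Undecidability).** *Validity becomes undecidable, even for terminating programs, under any one of the following changes:*

1. *condition (L1) is dropped for the terms of the equation;*
2. *an equation may have another equation between linear terms as a premise;*
3. *inequalities between linear integer terms are allowed;*
4. *guards may contain tests a = b + 1 on keys.*

The first three cases are instances of the classical undecidability of intersection emptiness for two-tape automata (Rabin and Scott 1959). They show that Theorem 1 depends on the property being an equation: the same programs have an undecidable theory of implications.

## 8 Related Work and Conclusions

We have decided a class of verification problems whose CHC goals have sharing cycles. Our class and that of De Angelis et al. (2018) are incomparable. Theirs allows deeper patterns and arbitrary linear integer constraints, and their theorem guarantees that the transformation terminates, not that the resulting clauses can be solved. Their two running examples lie outside our class: the first takes the minimum of recursive results, and the second uses a list in two arguments of one call.

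Difference predicates (De Angelis et al. 2022), regular invariants (Kostyukov et al. 2021) and synthesized catamorphisms (Katsura et al. 2025) apply to more programs, but are incomplete. Giesl and Kapur (2003) and Falke and Kapur (2012) identify conjectures that are decided by an induction scheme derived from the function definitions. Our procedure does not require the two sides to follow a common recursion scheme.

The closest decidability result is that of Harju and Karhumäki (1991), which allows several asynchronous tapes over finite alphabets. Over infinite data and a single input, equivalence is decidable for streaming transducers (Alur and Černý 2011) and for deterministic register automata with linear arithmetic (Chen et al. 2017). It is also decidable for weighted register automata over equality or order (Bojańczyk et al. 2021), whose weights depend only on the order type of the data. Theorem 3 combines several tapes with weights that depend on the data themselves.

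Several ingredients are borrowed. The size bound in the proof of Lemma 2 adapts the termination argument for deforestation (Wadler 1990). Lemma 3 uses the rank method for branching programs (Nisan 1991), and its repeated doubling of intervals recalls the hitting sets of Forbes and Shpilka (2013). The functionals in Theorem 4 were suggested by the Heaviside function algebra of Varchenko and Gelfand (1987) and the Dynkin elements of Aguiar and Mahajan (2017).

The bounds are large, and we have not implemented the algorithm. We also do not know whether the slice condition can be dropped, which would allow a call to receive two subtrees of one argument, or both the head and the tail of a list of lists. Our proof uses the fact that a partly consumed number is described by one commuting variable. It gives no such description for a partly consumed word or tree.

## Appendix

### A.1 Symbolic evaluation

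Fix a weak order on the key variables. To perform one evaluation step on a call, find its leftmost data argument that does not start with a constructor.

- If that argument is a call, perform a step in it. If it is blocked, so is the enclosing call.
- If it is a variable, the call is *blocked* on that variable.
- If there is no such argument, apply the unique applicable rule.

A data term is evaluated until it starts with a constructor. When a rule produces an integer term, its calls are evaluated separately. We need three facts.

**(F1)** *Evaluation preserves linearity, for any grouping of the data variables into resources. If a linear call is blocked on a variable, its resource occurs nowhere else in the call.*

Let θ match a rule against a linear call. Variables in different resources of the rule are mapped to terms with no common resource. This follows from (L1) if they occur in different patterns. Otherwise one of them has type `nat`, and it follows from (L2). Hence the instantiated right-hand side is linear. It contains no new resource, so the enclosing term remains linear. For the second claim, all symbols above the blocking occurrence are calls, and (L1) applies to each of them.

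**(F2)** *Evaluation of an integer term ends in a finite sum s₀ + Σ s_j·t_j of scalars and blocked calls.*

Define inductively a closed data term to be *good* if it evaluates to a constructor application whose data arguments are good. Values are good, and constructors preserve goodness.

We claim that a call with good data arguments is good or, if its result is `int`, has a finite evaluation. Use induction on the length of the call-by-value computation on the values of its arguments. Evaluation brings the arguments to constructor form and then applies the same rule as call-by-value. Each call in the right-hand side receives these arguments or their immediate subterms. So it has good data arguments and a shorter computation. This proves the claim.

By structural induction, every closed integer term has a finite evaluation. The evaluation of an open term is an initial part of that of any closed instance with the same order of keys.

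**(F3)** *The calls reached from a fixed term by evaluation, and by replacing blocking variables with call-free terms of bounded size, have bounded size.*

Choose h larger than all arities and the sizes of all right-hand sides and replacement terms. Call a term *flat* if its size is at most h and all arguments of calls in it are variables. Flat terms without calls have level 0. A term has level l+1 if it is eθ, where e is flat and θ substitutes terms of level l. Levels are cumulative and closed under subterms. Terms of level l have size at most h^(l+1), and the calls in the initial term have level bounded by its size.

Both operations preserve the level, by induction on l. At level 0 the only possibility is to replace a variable that is the whole term. At level l+1, if e is a variable we use the induction hypothesis. Otherwise eθ is a call with arguments of level l. An operation inside an argument preserves the level of that argument. A rule application yields a right-hand side instantiated with subterms of the arguments. That right-hand side is flat once the patterns passed to calls are named by variables.

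### A.2 Proof of Lemma 1

Fix a value of a₀. Give a base value measure 0. Give any other structure value measure 1 plus the measures of its structure arguments. Choose an assignment of least total measure on which t is nonzero.

Suppose that some input is not a spine. Descending through non-base values, we find a constructor with two non-base structure arguments v and v′. Replace these occurrences by variables U and U′, regard them as one resource, and leave all other input values fixed. The resulting term is linear.

By (F2), it evaluates to a constant plus multiples of calls blocked on U or U′. By (F1), none of these calls contains both variables. Its value therefore has the form A(U) + B(U′). If b and b′ are the corresponding base values, then

t(v, v′) = t(v, b′) + t(b, v′) − t(b, b′).

All three assignments on the right have smaller measure, so the right side is zero. This is a contradiction. □

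### A.3 Proof of Lemma 2

The automaton first reads the tape of numeric parameters. It then keeps a call t in its state, with its numeric variables identified with positions held in registers. The position of a₀ is kept as well. A structure variable X_i of t denotes the spine coded by the unread part of tape i. The state also records the type expected on each tape, so that ill-formed inputs are rejected.

Let V(t) be the generating function of the value of t, summed over the values of its `nat` variables and of all unread `nat` positions. We also allow t to be the constant 1. The following identities hold.

*(E) Evaluation.* If t evaluates to Σ_j s_j·t_j, where t₀ = 1 and the other t_j are blocked, then

V(t) = Σ_j s_j · D_j · V(t_j).

Here D_j is the product of 1/(1 − z_p) over the `nat` variables p that occur in t but not in t_j. The same identity applies to the initial integer term.

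*(N) Natural numbers.* If t is blocked on a `nat` variable p, then

V(t) = V(t[Z/p]) + z_p · V(t[S(p)/p]).

*(R) Reading.* If t is blocked on X_i, read the next cell or stop letter of tape i and substitute it for X_i. Numeric fields become the new positions, and the continuation is named X_i again. This does not change V.

*(D) Draining.* V(1) is the product of 1/(1 − z_p) over the unread `nat` positions. It is computed by reading the remaining tapes in a fixed order.

The substitutions in (N) and (R) preserve linearity, and the terms substituted have bounded size. By (F3), there are finitely many calls up to renaming, and each needs boundedly many registers.

It remains to eliminate the steps that read no input. Fix the variables currently available and the order of their keys. There are finitely many reachable calls over these variables. Let **V** list V(t) for those blocked on a `nat` variable. Let **V′** list V(1), and V(t) for those blocked on a structure variable. Identities (N) and (E) give a finite system

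**V** = A**V** + B**V′**.

Order the calls by their number of `nat` variables. The first summand of (N) strictly lowers this number, and the second has a factor z_p. Hence A is nilpotent at the origin, and det(I − A) has value 1 there. Thus

**V** = (I − A)⁻¹B**V′**,

with coefficients that are rational and regular at the origin.

We absorb (E) and these coefficients into the transition that reads the last letter of a cell, a stop letter, or the last parameter. This transition distinguishes the finitely many weak orders of the available keys. Since [x < y] = 1 − [y ≤ x], the indicator of each weak order is an integer combination of permitted guards. The resulting automaton computes V, by induction on the number of unread letters.

The number of calls is elementary by (F3). By (F2), no call repeats along a branch of an evaluation. So the construction takes elementary time. □

### A.4 Proof of Lemma 3

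For a colouring χ, write F_χ for F(u) after the substitution. Start with a different colour at every position. We keep F_χ ≠ 0 while joining adjacent intervals of one tape. The colours of each current interval will occur nowhere outside it.

Let I and J be adjacent intervals, with I first, having c_I and c_J colours. Initially all their colours are *unmatched*. While possible, identify an unmatched colour of I with an unmatched colour of J so that F_χ stays nonzero, and call the resulting colour matched. At the end, let s be the smaller of the two numbers of unmatched colours. Then I ∪ J has max(c_I, c_J) + s colours. We show that s ≤ τ.

Choose s unmatched colours in each interval, and write

F_χ = H(x₁, …, x_s; y₁, …, y_s),

displaying only their variables. The x_i occur only at positions of I, and the y_i only at positions of J. We have H ≠ 0, but H vanishes whenever some x_i is identified with y_i.

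Take fresh variables z_(i,0) and z_(i,1). For α, β ∈ {0,1}^s, let M(α, β) be H under the substitution

x_i := z_(i, α_i),  y_i := z_(i, 1−β_i).

If α = β, this is a renaming, and M(α, β) ≠ 0. If α ≠ β, some x_i and y_i are identified, and M(α, β) = 0. Thus M has rank 2^s over the field of rational functions.

Now split each run just after it reads the last position of I. At that moment there are at most n(N+1)^(k+r) possibilities for the state, the head positions, and the positions in the registers. The first part of the run reads nothing in J, so its weight is independent of β. The weight of the second part depends on α only through the at most r bits attached to positions in the registers.

Group the runs by the configuration at the split and by those bits. This writes M as a sum of at most n(N+1)^(k+r)·2^r matrices of rank at most one. Hence s ≤ τ.

Join the intervals of each tape along a balanced binary tree. Each of at most ⌈log₂ N⌉ levels adds at most τ colours. Summing over the k tapes gives the stated bound. □

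### A.5 Proof of Theorem 3

Let u be a shortest nonzero input, of length N ≥ 1. Take d and χ from Lemma 3.

Construct an automaton without registers over the field ℚ(z₁, …, z_d). Its letters are the original letters with a colour. Its states record an original state and the colours in the registers. It has at most n(d+1)^r states, and its value on a coloured input is the corresponding specialization of F.

This automaton is nonzero on (u, χ). By Theorem 2, it is nonzero on some (u′, χ′) of length less than n(d+1)^r. A specialization of zero is zero, so F(u′) ≠ 0. By minimality,

N + 1 ≤ n(d+1)^r.

Put b = k + r + log₂ n and λ = log₂(N+1). Then τ ≤ 2bλ and d + 1 ≤ 6b²λ². Taking logarithms gives λ ≤ b(1 + log₂(6b²λ²)), and hence λ ≤ b^O(1). Substituting back yields N ≤ n·b^O(r). □

### A.6 Proof of Theorem 4

Fix u. Order its positions by ≺, first by tape and then from left to right.

**Probes.** A *probe* T consists of a set R of *representatives* and a partial map p on positions, with p(a) ≺ a. The set R contains every value of p and every position where p is undefined. A pair (a, p(a)) is a *link*, with source a and target p(a). The representatives form a forest under p. The *block* of a representative consists of itself and the non-representatives linked to it.

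Assign a sign s(a) ∈ {+, −} to each non-root representative. Define a linear order σ_s by inserting the representatives in the order ≺. A root is inserted at the bottom. Any other a is inserted immediately above p(a) if s(a) = +, and immediately below it otherwise. Let sgn(s) be the product of the signs.

A *refinement* ν chooses a weak order on each block, with the representative in the lowest class. A block with j classes contributes the factor (−1)^(j−1) to sgn(ν). Let σ_s[ν] order the blocks by σ_s and their elements by ν. For a function f on weak orders, put

Δ_T f = Σ_(s,ν) sgn(s) · sgn(ν) · f(σ_s[ν]).

**Claim 1.** *If f ≠ 0, then Δ_T f ≠ 0 for some probe T.*

Choose a weak order with nonzero value and as many classes as possible. Take its classes as blocks, represented by their ≺-least elements. Every proper refinement of any ordering of these blocks has value zero. So the sum over ν leaves a nonzero function f′ on linear orders of R.

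Let a be the last representative. Suppose first that f′ is nonzero on some order with a at the bottom. Make a a root, and continue with the function obtained by placing a there.

Otherwise, take an order with nonzero value and move a upward from the bottom. The value changes as a passes some representative c. Put p(a) = c, and continue with the difference between placing a immediately above and immediately below c.

In both cases we obtain a nonzero function on orders of R ∖ {a}. Induction proves the claim.

**Claim 2.** *Let [G] be the indicator of the weak orders that satisfy a graph G. Then*

Δ_T[G] = ε · Σ_s sgn(s) · [σ_s satisfies all edges between different blocks],  (1)

*where ε = 1 if every position has a directed path within its block to the representative, and ε = 0 otherwise.*

The sum over ν factors over the blocks. Consider the nonempty subsets of a block that avoid its representative and are closed under successors within the block. Refinements of the block that satisfy G correspond to strictly decreasing chains of such subsets, and a chain of length j has sign (−1)^j.

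All these subsets lie in the set U of positions with no path to the representative. If U is empty, only the empty chain remains, and the sum is 1. Otherwise U is itself such a subset. Adding or removing it pairs chains of opposite signs, and the sum is 0.

**Claim 3.** *Suppose that Δ_T[G_ρ] ≠ 0, and cut the run ρ at any moment. The links with one endpoint read and the other unread have at most W = 2kr distinct targets.*

Connectivity will refer to induced subgraphs of G_ρ, with directions ignored. By (1), every block is connected.

For a representative a, let D(a) be the union of the blocks in its subtree. If a is not a root, let E(a) be the union of the block of p(a) and the sets D(a′), where a′ ranges over the children of p(a) in the forest with a ≺ a′.

Just after a is inserted, a and p(a) are adjacent. Later insertions expand them into adjacent intervals D(a) and E(a), whose internal orders do not depend on s(a). Reversing s(a) therefore exchanges these intervals and changes nothing else. Some edge must join them, since otherwise the terms of (1) cancel in pairs. By induction from the last representative backward, every D(a) ∪ E(a) is connected.

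An edge across the cut has its read endpoint in a register at the cut. Hence every connected set that meets both sides contains a position z held in a register.

Consider a link across the cut, with source a and target c. If a is not a representative, the block of c contains such a z. Otherwise D(a) ∪ E(a) does. Thus one of the following holds:

- z belongs to the block of c;
- z belongs to D(a′) for a child a′ of c, with c ≺ a ⪯ a′.

The cut divides the order ≺ into at most 2k intervals, each wholly read or wholly unread. In the second case, c and a′ lie in different intervals, because c and a lie on different sides. The ancestors of the representative of z form a ≺-decreasing chain, which changes interval at most 2k − 1 times. So each z accounts for at most 2k targets, and there are at most r choices of z.

**Codes.** Reserve 2W classes for each ordered pair of tapes. A *code* of T distributes its links among the classes for their source and target tapes, so that p is weakly increasing on each class. A *group* consists of the sources in one class with the same target. The code annotates each position with:

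- whether it is a representative;
- the class of its link, if it has one, and whether it is first in its group;
- the set of classes in which it is a target.

The annotation determines T, because the j-th group of a class is linked to its j-th target. Call a run *balanced* for an annotation if, in each class and at each cut, the numbers of groups begun and targets read differ by at most W.

**Claim 4.** *If Δ_T[G_ρ] ≠ 0, then T has a code, and ρ is balanced for every code of T.*

Fix the source and target tapes. Consider a sequence of links whose sources strictly increase and whose targets strictly decrease. Those whose source is read before their target are nested in time, so they cross a common cut. The same holds for the others. By Claim 3, the sequence has length at most 2W.

Assign each link to the class numbered by the length of the longest such sequence ending in it. Then p is weakly increasing on each class, which gives a code.

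In any code, an imbalance of j at a cut gives j links across that cut with distinct targets. Claim 3 gives j ≤ W.

**The automaton ℬ.** Represent an annotated run as a single word, in reading order. Each letter records the tape, the guard, the register update, the annotation, and an optional sign. Let L be the set of such words in which:

1. the run is balanced and the annotation is a code;
2. exactly the non-root representatives have signs;
3. ε = 1, and σ_s satisfies all edges between different blocks.

We show that L is definable in monadic second-order logic. The order ≺ is definable from the tape labels. The edges of G_ρ are definable by tracing register updates.

Balance is checked by finitely many bounded counters. On balanced words, a finite automaton can also check that a marked first source and a marked target have the same rank in a class: after the earlier mark, it counts down from at most W. Hence p is definable, and so is the property of being a code. Ancestry, blocks, and paths within blocks are then definable.

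It remains to define σ_s on distinct representatives x and y. If they lie in different trees, the one with the later root is lower. Otherwise, let a be the ≺-first child of their nearest common ancestor whose subtree contains one of them, say x. Then x is above y iff s(a) = +.

By Büchi's theorem (1960), L is recognized by a computable deterministic automaton, which depends only on k and r. The formula has elementary size and a fixed number of quantifier alternations. So the number g(k,r) of states is elementary.

The automaton ℬ simulates 𝒜 without enforcing its guards. It guesses the signs, multiplies the weights by them, and runs the deterministic automaton for L. If the annotation is not a code, its value is zero. If it codes T, then (1) shows that its value is the sum of w(ρ)·Δ_T[G_ρ] over the balanced runs. By Claim 4 the other runs contribute zero, so this value is exactly Δ_T F(u, ·).

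Consequently, if ℬ is nonzero on an annotation of u, then 𝒜 is nonzero on u. Conversely, if 𝒜 is nonzero on u, Claim 1 gives T with Δ_T F(u, ·) ≠ 0. Some run then has Δ_T[G_ρ] ≠ 0. By Claim 4, T has a code, and ℬ is nonzero on it. □

### A.7 Proof of Proposition 1

Let h₁ and h₂ be the morphisms of an instance of Post's correspondence problem. Represent words with unary constructors. For i = 1, 2, a terminating sliced treeless function f_i(x, y) can test whether x is nonempty and h_i(x) = y. It reads a letter of x and matches its image against y.

Each of the following is valid iff the instance has no solution:

- `and(f₁(x,y), f₂(x,y)) = false`;
- `f₁(x,y) = true` implies `f₂(x,y) = false`;
- `f₁(x,y) + f₂(x,y) ≤ 1`, when the functions return the integers 0 and 1.

This proves the first three cases.

For the fourth, represent a sequence of configurations of a two-counter machine by a list. Each cell has two keys, and its constructor gives the control state. A key parameter represents zero. With successor tests, a terminating sliced treeless function can check that the list is a halting computation, by passing the previous two keys to its recursive call. This function is identically false iff the machine does not halt. □
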